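# On the ε-directional derivative beyond even convexity: the range of the max formula and lower bounds for conjugation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fajardo and Vidal asked when their lower estimate of the $\varepsilon$-directional derivative via $c$-subgradients is an equality. We determine the class $\mathcal M$ of proper convex functions for which equality holds at every point of the domain, in every direction and for every $\varepsilon>0$. It contains all proper evenly convex functions. On $\mathbb R^n$, $n\ge2$, it is strictly larger, and no conjugation scheme that is semialgebraic, or definable in an o-minimal structure, generates exactly this class. The least number of members of $\mathcal M$ whose affine copies generate it by suprema is the dominating number $\mathfrak d$. We also consider definable schemes with convex elementary functions whose $\varepsilon$-subdifferentials characterize the global minimizers of $f-g$. The least dimension of their dual space is $2n$ when $g$ ranges over the proper evenly convex functions, and $n(n+3)/2$ when $g$ ranges over $\mathcal M$.

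**AMS classification:** 52A20, 26B25, 90C26, 90C46, 03C64.

## 1. Introduction

DC problems are those whose objective is a difference of convex functions. Their optimality conditions have been approached with several tools, such as affine support sets [3], $\varepsilon$-subdifferential calculus [2] and generalized conjugation [11]. Two classical facts are our starting point. Let $f$ and $g$ be proper, convex and lower semicontinuous (lsc). The first fact is the *max formula*
$$f'_\varepsilon(x_0,u)=\sup\{\langle u,x^*\rangle : x^*\in\partial_\varepsilon f(x_0)\},\qquad x_0\in\operatorname{dom}f,\ \varepsilon>0. \tag{1}$$
The second is Hiriart-Urruty's criterion [13]: a point $a\in\operatorname{dom}f\cap\operatorname{dom}g$ minimizes $f-g$ if and only if $\partial_\lambda g(a)\subseteq\partial_\lambda f(a)$ for all $\lambda\ge0$.

Evenly convex (e-convex) sets, the intersections of open half-spaces, go back to Fenchel [10]. Functions with e-convex epigraph [18] need not be lsc. They have their own conjugation scheme, the $c$-conjugation of [15], whose dual space is $X^*\times X^*\times\mathbb R$. Duality results based on it can be found in [5, 6, 7, 9].

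In [8], Fajardo and Vidal study the two facts above in this scheme. They prove in [8, Cor. 4.5] that, for $f$ proper,
$$f'_\varepsilon(x_0,u)\ \ge\ \sup\big\{c(u,w): w\in\partial_{c,\varepsilon}f(x_0)\cap\big(X^*\times\mathcal N(\operatorname{dom}f,x_0)\times\mathbb R_{++}\big)\big\}. \tag{2}$$
They leave open the problem of finding conditions for equality, and suggest that even convexity together with a new separation theorem might be needed. They also show that the inclusion of $\varepsilon$-$c$-subdifferentials is necessary for global optimality [8, Cor. 5.5].

Our aim is to find out how far these results can be pushed. Even convexity alone turns out to give equality in (2), and the exact range of the equality among proper convex functions is a larger class $\mathcal M$. It is then natural to look for a scheme that does for $\mathcal M$ what $c$-conjugation does for e-convex functions. Our main results are two obstructions on $\mathbb R^n$, for schemes definable in an o-minimal structure.

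- If $n\ge2$, no such scheme generates exactly $\mathcal M$, however many dual variables it has.
- A scheme with convex elementary functions needs $n(n+3)/2$ dual variables to characterize global optimality for all $g\in\mathcal M$. This is as many as all proper convex functions require. For e-convex $g$ the optimal number is $2n$, so only one of the $2n+1$ variables of [8] can be saved.

The closest earlier work is the following. The segment property of e-convex sets, on which $\mathcal M$ is modelled, is classical [5, 10]. Our constructions use Hammer's semispaces [12] and the lexicographic separation of Martínez-Legaz and Singer [14]. Waggoner [19] represents arbitrary convex functions by lexicographic affine functions and observes that this particular family has quadratically many parameters. Our lower bounds concern all schemes of the stated kind, and we know of no earlier bound of this type for optimality conditions.

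The paper is arranged as follows. Section 2 collects the tools we need. Section 3 solves the equality problem. Section 4 deals with conjugation schemes for $\mathcal M$, and Section 5 with optimality conditions. Section 6 contains conclusions and open questions.

## 2. Preliminaries

Let $X$ be a separated locally convex space with dual $X^*$. For $f:X\to\overline{\mathbb R}$ we write $\operatorname{dom}f=\{f<+\infty\}$, and $\operatorname{cl}f$ is the lsc hull of $f$. The symbols $\delta_C$, $\sigma_C$ and $\mathcal N(C,x)$ denote the indicator function, the support function and the normal cone of $C$. We put $[x,z[\ =\{(1-t)x+tz:0\le t<1\}$ and
$$f'_\varepsilon(x_0,u)=\inf_{t>0}\frac{f(x_0+tu)-f(x_0)+\varepsilon}{t}.$$

**Theorem 2.1** ([20, Th. 2.4.11]). *If $f$ is proper, convex and lsc, then (1) holds for all $u\in X$.*

Following Moreau [16], a conjugation scheme is given by a *coupling* $\varphi:X\times W\to\overline{\mathbb R}$, where $W$ is any set. Its *elementary functions* are $\varphi(\cdot,w)+\beta$, with $w\in W$ and $\beta\in\mathbb R$. Their pointwise suprema are called *$\varphi$-convex*. The coupling is *convex* if every $\varphi(\cdot,w)$ has a convex epigraph. For $f$ proper, $a\in\operatorname{dom}f$ and $\lambda\ge0$, let
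$$\partial_{\varphi,\lambda}f(a)=\{w\in W:\ \varphi(a,w)\in\mathbb R,\ \ f(x)-f(a)\ge\varphi(x,w)-\varphi(a,w)-\lambda\ \text{ for all }x\}.$$
The scheme used in [8] has $W=X^*\times X^*\times\mathbb R$ and
$$c(x,(x^*,u^*,\alpha))=\begin{cases}\langle x,x^*\rangle&\text{if }\langle x,u^*\rangle<\alpha,\\+\infty&\text{otherwise.}\end{cases}$$

**Theorem 2.2** ([15]). *A proper function is e-convex if and only if it is $c$-convex.*

A coupling on $\mathbb R^n$ is *tame* if $W\subseteq\mathbb R^m$ for some $m$, and both $W$ and $\varphi$ are definable in an o-minimal structure on the real field. This covers semialgebraic couplings, such as $c$, and those built with $\exp$ and $\log$. The following facts can be found in [4, Ch. 3 and 4].

- **(T1)** The domain of a definable function splits into finitely many cells on which the function is continuous, and these cells project onto cells when the last coordinate is dropped. Cells, and hence definable sets, are $\sigma$-compact. The discontinuities of a definable function on $\mathbb R^k$ form a definable set with empty interior.
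- **(T2)** Definable maps and closures do not increase dimension. A definable subset of $\mathbb R^k$ has empty interior if and only if its dimension is less than $k$; for $k=1$ this means that it is finite. If a definable set has fibres of dimension at least $m$ over every point of a $d$-dimensional definable set, then its dimension is at least $d+m$.

For $x\in\mathbb R^k$, we write $x\prec0$ if $x\ne0$ and its first nonzero coordinate is negative. The relations $\preceq$ and $\succ$ are defined accordingly. A *$k$-flag* in $\mathbb R^n$ is a map
$$\phi=(\phi_1,\dots,\phi_k),\qquad\phi_i(x)=\langle x,u_i\rangle-\alpha_i,$$
with $u_1,\dots,u_k$ orthonormal. The $k$-flags form a semialgebraic manifold of dimension
$$d_k=n+(n-1)+\dots+(n-k+1).$$
We finish with a standard form of lexicographic separation; see [14].

**Lemma 2.3.** *Let $K\subseteq\mathbb R^n$ be convex and $p\in\mathbb R^n$. There is a $k$-flag $\phi$, $0\le k\le n$, such that $\phi(p)=0$, $K\subseteq\{\phi\preceq0\}$, and either $k=n$ or $K$ contains a neighbourhood of $p$ in $\{\phi=0\}$.*

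*Proof.* Start with $A_0=\mathbb R^n$. Stop if $A_j=\{p\}$ or if $K$ contains a neighbourhood of $p$ in $A_j$. Otherwise there is a unit vector $u_{j+1}$, parallel to $A_j$, such that $\phi_{j+1}=\langle\cdot-p,u_{j+1}\rangle\le0$ on $K\cap A_j$. Continue with $A_{j+1}=A_j\cap\{\phi_{j+1}=0\}$. ∎

## 3. The range of the max formula

We first show that the two additional dual variables do not affect the right-hand side of (2).

**Lemma 3.1.** *Let $f$ be proper, $x_0\in\operatorname{dom}f$ and $\varepsilon>0$. The supremum in (2) equals $\sigma_{\partial_\varepsilon f(x_0)}(u)$.*

*Proof.* If $x^*\in\partial_\varepsilon f(x_0)$, then $(x^*,0,1)$ is admissible in (2) and gives the value $\langle u,x^*\rangle$.

Conversely, let $w=(x^*,u^*,\alpha)$ be admissible. Since $c(\cdot,w)\ge\langle\cdot,x^*\rangle$, with equality at $x_0$, we have $x^*\in\partial_\varepsilon f(x_0)$. If $\langle u,u^*\rangle<\alpha$, then $c(u,w)=\langle u,x^*\rangle\le\sigma_{\partial_\varepsilon f(x_0)}(u)$. Otherwise $\langle u,u^*\rangle\geq\alpha>0$. As $u^*$ is normal to $\operatorname{dom}f$ at $x_0$, we have $x^*+tu^*\in\partial_\varepsilon f(x_0)$ for all $t>0$, so $\sigma_{\partial_\varepsilon f(x_0)}(u)=+\infty$. ∎

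**Definition 3.2.** A proper convex function $f$ has the *segment property* if $\operatorname{cl}f$ is proper and
$$f=\operatorname{cl}f\ \text{ on }[x,z[\qquad\text{for all }x\in\operatorname{dom}f,\ z\in\operatorname{dom}\operatorname{cl}f.$$
The class of these functions is denoted by $\mathcal M(X)$. Note that its members agree with their lsc hulls on their domains.

**Theorem 3.3.** *Let $f:X\to\overline{\mathbb R}$ be proper and convex. Then (2) is an equality for all $x_0\in\operatorname{dom}f$, $u\in X$ and $\varepsilon>0$ if and only if $f\in\mathcal M(X)$.*

*Proof.* By Lemma 3.1, equality in (2) is the same as (1). Write $h=\operatorname{cl}f$.

Let $f\in\mathcal M(X)$ and $x_0\in\operatorname{dom}f$. The functions $f$ and $h$ agree at $x_0$ and have the same continuous affine minorants, so $\partial_\varepsilon f(x_0)=\partial_\varepsilon h(x_0)$. By Theorem 2.1, it is enough to prove $f'_\varepsilon(x_0,u)\le h'_\varepsilon(x_0,u)$, the other inequality being clear. If $x_0+tu\in\operatorname{dom}h$ and $0<s<t$, then $f(x_0+su)=h(x_0+su)$. By convexity,
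$$\frac{f(x_0+su)-f(x_0)+\varepsilon}{s}\le\frac{h(x_0+tu)-h(x_0)}{t}+\frac{\varepsilon}{s}.$$
Let $s\uparrow t$ and take the infimum over $t$.

Conversely, assume that (1) always holds. Since $f'_\varepsilon(x_0,0)=0$, the set $\partial_\varepsilon f(x_0)$ is nonempty for every $\varepsilon>0$. Hence $h$ is proper and $h=f$ on $\operatorname{dom}f$. It remains to show that $[x_0,z[\ \subseteq\operatorname{dom}f$ for $z\in\operatorname{dom}h$.

Put $u=z-x_0$, and suppose that $x_0+\tau u\notin\operatorname{dom}f$ for some $\tau\in\ ]0,1[$. Then only values $t<\tau$ contribute to $f'_\varepsilon(x_0,u)$. Fix $x^*\in\partial_1f(x_0)$. For $\varepsilon\ge1$,
$$\langle u,x^*\rangle+\frac{\varepsilon-1}{\tau}\le f'_\varepsilon(x_0,u)=\sigma_{\partial_\varepsilon f(x_0)}(u)\le h(z)-f(x_0)+\varepsilon .$$
This is impossible for large $\varepsilon$. ∎

Like the lsc convex and the e-convex functions, the new class is stable under suprema.

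**Proposition 3.4.** *A proper function that is a pointwise supremum of members of $\mathcal M(X)$ belongs to $\mathcal M(X)$.*

*Proof.* Let $f=\sup_if_i$ and $H=\sup_i\operatorname{cl}f_i$. Then $-\infty<H\le\operatorname{cl}f\le f$. If $x\in\operatorname{dom}f$ and $z\in\operatorname{dom}\operatorname{cl}f$, then $f_i=\operatorname{cl}f_i$ on $[x,z[$ for every $i$. Thus $f=H$ there. ∎

Proper $c$-elementary functions clearly have the segment property. Theorem 2.2 therefore gives the following answer to the question in [8].

**Corollary 3.5.** *If $f$ is proper and e-convex, then (2) is an equality for all $x_0\in\operatorname{dom}f$, $u\in X$ and $\varepsilon>0$.*

The classical example of a non-exposed extreme point shows that even convexity is not necessary. From now on, $e_1,e_2$ are the first two unit vectors of $\mathbb R^n$.

**Example 3.6.** Let $n\ge2$, and let $\psi:[-1,1]\to[0,1]$ be convex and continuous, with zero set $[-1,0]$. Put
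$$C_\psi=\{(x_1,x_2,0,\dots,0):\ |x_1|\le1,\ \psi(x_1)\le x_2\le1\}\setminus\{0\}.$$
The origin is an extreme point of $\operatorname{cl}C_\psi$, so $\delta_{C_\psi}\in\mathcal M(\mathbb R^n)$. Suppose that $\psi(t)=o(t)$ as $t\downarrow0$. A linear functional that is negative at $-e_1$ is then positive at $te_1+\psi(t)e_2$ for small $t>0$. Hence no open half-space contains $C_\psi$ and misses the origin, and $\delta_{C_\psi}$ is not e-convex.

## 4. Conjugation schemes for the segment property

Proposition 3.4 suggests that $\mathcal M(\mathbb R^n)$ should have a theorem of Fenchel–Moreau type. Our first lower bound shows that no tame scheme provides one. The coupling is not assumed to be convex, and its dual space may have any finite dimension.

**Theorem 4.1.** *Let $n\ge2$ and let $\varphi$ be a tame coupling on $\mathbb R^n$. Assume that the zero function is $\varphi$-convex and that every proper $\varphi$-convex function belongs to $\mathcal M(\mathbb R^n)$. Then some function $\delta_{C_\psi}$ from Example 3.6 is not $\varphi$-convex. In particular, no tame coupling has $\mathcal M(\mathbb R^n)$ as its class of proper $\varphi$-convex functions.*

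*Proof.* For $v=(w,\beta)$ and $r\ge1$, put $q_v=\varphi(\cdot,w)+\beta$ and
$$\theta(v,r)=\min\big\{1,\ \operatorname{dist}(r^{-1}e_1,\{q_v\le0\})\big\}.$$
This function is definable, and so is the set $V=\{v:\theta(v,r)>0\text{ for all }r\ge1\}$.

By (T1), $V$ is a finite union of cells $V_i$, each carrying a continuous function $\xi_i\geq 1$ such that $\theta$ is continuous on $\{(v,r):v\in V_i,\ r>\xi_i(v)\}$. Since cells are $\sigma$-compact, there are compact sets $P_m$ with union $V$, and integers $1\le j_1<j_2<\cdots$, such that $\theta(\cdot,j_m)$ is continuous on $P_m$. Choose numbers $s_j\in\ ]0,1]$, $j\ge1$, with
$$s_{j_m}<\theta(v,j_m)\qquad\text{for all }v\in P_m\text{ and all }m.$$
Define
$$\psi(t)=\sum_{i\ge1}2^{-i}\min\{s_1,\dots,s_i\}\Big(t-\frac1{i+1}\Big)^+ .$$
This function is as in Example 3.6, and $\psi(1/j)\le s_j$ for every $j$.

Suppose that $\delta_{C_\psi}$ is $\varphi$-convex. Then there is $v$ with $q_v\le\delta_{C_\psi}$ and $q_v(0)>0$. The function $q=\max\{q_v,0\}$ is proper and $\varphi$-convex, so it has the segment property. It vanishes on $C_\psi$, and hence $\operatorname{cl}q(0)=0<q(0)$.

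Now $-e_1\in\operatorname{dom}q$ and $0\in[-e_1,r^{-1}e_1[$ for every $r\ge1$. The segment property forces $\operatorname{cl}q(r^{-1}e_1)=+\infty$. Thus $q_v>0$ near each point $r^{-1}e_1$, which means that $v\in V$.

Take $m$ with $v\in P_m$ and let $j=j_m$. The point $j^{-1}e_1+\psi(1/j)e_2$ lies in $C_\psi\subseteq\{q_v\le0\}$. Its distance to $j^{-1}e_1$ is at most $s_j<\theta(v,j)$, a contradiction. ∎

Next we show that one functional parameter is enough to generate the class. The resulting functions will also be the examples of Section 5.

A *growth function* is a convex nondecreasing function $\Psi:[0,\infty[\ \to[0,\infty[$ with $\Psi(r)/r\to\infty$ as $r\to\infty$. Every locally bounded function on $[0,\infty[$ is majorized by a growth function. Put $B_{0,\Psi}=\mathbb R^0$ and
$$B_{k,\Psi}=\{(b_1,b')\in\mathbb R\times\mathbb R^{k-1}:\ b'\in B_{k-1,\Psi},\ b_1\ge\Psi(\|b'\|)\}.$$
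These sets are nonempty, closed and convex, and they shrink when $\Psi$ increases. The value $\sigma_{B_{k,\Psi}}(x_1,x')$ is $+\infty$ for $x_1>0$, is finite for $x_1<0$, and equals $\sigma_{B_{k-1,\Psi}}(x')$ for $x_1=0$. By induction,
$$\operatorname{dom}\sigma_{B_{k,\Psi}}=\{x\in\mathbb R^k:x\preceq0\}.$$

**Definition 4.2.** A *model of order $k$*, $1\le k\le n$, is a function on $\mathbb R^n$ of the form
$$g=\sigma_{B_{k,\Psi}}\circ\phi+\ell+\delta_{\{\phi\prec0\}},$$
where $\phi$ is a $k$-flag, $\ell$ is affine and $\Psi$ is a growth function.

By positive homogeneity of the support function,
$$\operatorname{cl}g=\sigma_{B_{k,\Psi}}\circ\phi+\ell,\qquad\operatorname{dom}\operatorname{cl}g=\{\phi\preceq0\}.$$
So $g$ and $\operatorname{cl}g$ differ exactly on $\{\phi=0\}$, and every model has the segment property. Models of order 1 are $c$-elementary.

**Lemma 4.3.** *Let $G_j\subseteq\mathbb R^{k-j}$, $0\le j\le k$, with $G_k=\mathbb R^0$. Assume that, for each $j\ge1$ and each compact $K\subseteq G_j$, there is $t$ with $[t,\infty[\ \times K\subseteq G_{j-1}$. Then $B_{k,\Psi}\subseteq G_0$ for some growth function $\Psi$.*

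*Proof.* We use downward induction on $j$. Suppose that $B_{k-j,\Psi}\subseteq G_j$. For $m\ge1$, let $t_m$ correspond to the compact set $\{b'\in B_{k-j,\Psi}:\|b'\|\le m\}$. Take a growth function $\Psi'\ge\Psi$ with $\Psi'(m-1)\ge t_m$ for all $m$. Then $B_{k-j+1,\Psi'}\subseteq G_{j-1}$. ∎

**Theorem 4.4.** *A proper function on $\mathbb R^n$ belongs to $\mathcal M(\mathbb R^n)$ if and only if it is a pointwise supremum of affine functions and models. The growth functions can be taken from any family that contains a majorant of every growth function.*

*Proof.* Sufficiency follows from Proposition 3.4. Let $g\in\mathcal M(\mathbb R^n)$ and $h=\operatorname{cl}g$. The supremum of the affine minorants of $g$ is $h$, which differs from $g$ only on $\operatorname{dom}h\setminus\operatorname{dom}g$. For a point $p$ of this set, we will find a model below $g$ that is infinite at $p$.

Apply Lemma 2.3 to $\operatorname{dom}h$ and $p$, obtaining a $k$-flag $\phi$. If some $x\in\operatorname{dom}g$ had $\phi(x)=0$, then $z=p+\tau(p-x)$ would belong to $\operatorname{dom}h$ for small $\tau>0$. Since $p\in[x,z[$, this would give $p\in\operatorname{dom}g$. Therefore $k\ge1$ and $\operatorname{dom}g\subseteq\{\phi\prec0\}$. After a rigid motion, we may assume that $p=0$ and $\phi(x)=(x_1,\dots,x_k)$.

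For $0\le j\le k$, let $h_j$ be the restriction of $h$ to $\{x_1=\dots=x_j=0\}\cong\mathbb R^{n-j}$. It is proper, convex and lsc, and $\inf h_j^*=-h(0)$. Fix $M>-h(0)$ and let $S_j$ be the relative interior of $\{h_j^*<M\}$. For $1\le j\le k$ we need two facts.

i) *Dropping the first coordinate maps $S_{j-1}$ onto $S_j$.* The proper convex function $\mu(b')=\inf_{b_1}h_{j-1}^*(b_1,b')$ has conjugate $h_j$, so $\operatorname{cl}\mu=h_j^*$. By [17, Th. 7.6], the sets $\{\mu<M\}$ and $\{h_j^*<M\}$ have the same closure, and hence the same relative interior. The first one is the projection of $\{h_{j-1}^*<M\}$, and linear maps commute with relative interiors [17, Th. 6.6].

ii) *$S_{j-1}$ is stable under increasing the first coordinate.* Indeed, $\operatorname{dom}h_{j-1}\subseteq\{x_j\le0\}$, so $h_{j-1}^*$ is nonincreasing in that coordinate.

A compact set $K\subseteq S_j$ lies in the convex hull of finitely many points of $S_j$. Lift these points by i), and let $t$ be the largest first coordinate of the lifts. By ii), $[t,\infty[\ \times K\subseteq S_{j-1}$.

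Fix $y\in S_k$ and apply Lemma 4.3 to $G_j=\{b\in\mathbb R^{k-j}:(b,y)\in S_j\}$. We obtain $\Psi$ such that $h^*<M$ on $B_{k,\Psi}\times\{y\}$, and the same holds for every larger growth function. Consequently,
$$\sigma_{B_{k,\Psi}}(\phi(x))+\langle(x_{k+1},\dots,x_n),y\rangle-M\le h(x)\qquad\text{for all }x.$$
Since $\operatorname{dom}g\subseteq\{\phi\prec0\}$, adding $\delta_{\{\phi\prec0\}}$ to the left-hand side gives a model below $g$. It is infinite at $p$. ∎

In particular, $\mathcal M(\mathbb R)$ is the class of proper e-convex functions on the line. The next lemma says that a convex minorant which distinguishes a model from its lsc hull must reproduce its flag.

**Lemma 4.5.** *Let $g$ be a model with flag $\phi$. Let $q:\mathbb R^n\to\overline{\mathbb R}$ be convex, with $q\le g$ and $q(p)>\operatorname{cl}g(p)$ for some $p$. Then:*

i) $\{\phi\prec0\}\subseteq\operatorname{dom}q\subseteq\{\phi\preceq0\}$.

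ii) *If $q\in\mathcal M(\mathbb R^n)$, then $\operatorname{dom}\operatorname{cl}q=\{\phi\preceq0\}$.*

*Proof.* Necessarily $\phi(p)=0$. Take any $z$ with $\phi(z)\succ0$, and put $x_t=p-t(z-p)$ for $t>0$. Then $x_t\in\operatorname{dom}g$, and $g(x_t)\to\ell(p)=\operatorname{cl}g(p)$ as $t\downarrow0$.

i) The first inclusion follows from $q\le g$. If $q(z)\le r<+\infty$, convexity gives $q(p)\le(g(x_t)+tr)/(1+t)$. Letting $t\downarrow0$ yields $q(p)\le\operatorname{cl}g(p)$, which is false.

ii) From $\operatorname{cl}q\le\operatorname{cl}g$ we get $\{\phi\preceq0\}\subseteq\operatorname{dom}\operatorname{cl}q$ and $\operatorname{cl}q(p)<q(p)$. As $p\in[x_1,z[$, the segment property excludes $z\in\operatorname{dom}\operatorname{cl}q$. ∎

We can now measure exactly how many elementary functions are needed. A *copy* of $q$ is a function $\lambda\,q\circ A+\ell$, where $\lambda>0$, $A$ is an affine bijection of $\mathbb R^n$ and $\ell$ is affine. A family *generates* a class if each member of the class is a supremum of copies of functions in the family. The zero function generates the proper convex lsc functions. Together with the indicator of one open half-space, it generates the proper e-convex functions.

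Recall that $\mathfrak d$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$ containing a pointwise majorant of every sequence. It satisfies $\aleph_1\le\mathfrak d\le2^{\aleph_0}$, and its value is not decided by the usual axioms of set theory [1].

**Theorem 4.6.** *For $n\ge2$, the least cardinality of a family $\mathcal E\subseteq\mathcal M(\mathbb R^n)$ that generates $\mathcal M(\mathbb R^n)$ is $\mathfrak d$.*

*Proof.* Take a dominating family of $\mathfrak d$ sequences $(m_j)_{j\ge0}$. For each one, choose a growth function whose value at every integer $j$ is at least $m_j$. Any growth function $\Psi$ is majorized by one of these: dominate the sequence $\Psi(j+1)$. Models with the same $k$ and $\Psi$ are copies of each other, so Theorem 4.4 gives a generating family of cardinality at most $\mathfrak d$.

Now let $\mathcal E\subseteq\mathcal M(\mathbb R^n)$ have cardinality less than $\mathfrak d$, and put $\Lambda=\{x:(x_1,x_2)\preceq0\}$. Call a function *relevant* if its lsc hull has domain $\Lambda$. Whenever a member of $\mathcal E$ has a relevant copy, fix one such copy $q$. The other relevant copies are then the functions $\lambda\,q\circ A+\ell$ with $A\Lambda=\Lambda$. These triples $(\lambda,A,\ell)$ form a semialgebraic set, which we cover by countably many compact subsets $P$.

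The function $\lambda\operatorname{cl}q(Ax)+\ell(x)$ is jointly lsc in $(x,\lambda,A,\ell)$. It equals $+\infty$ on $\{e_2\}\times P$, because $e_2\notin\Lambda$. By compactness, there are numbers $\theta_j=\theta_j(q,P)>0$, $j\ge1$, such that
$$(\lambda\,q\circ A+\ell)(e_2-se_1)>j\qquad\text{for }(\lambda,A,\ell)\in P,\ \ 0\le s\le\theta_j. \tag{3}$$
There are fewer than $\mathfrak d$ pairs $(q,P)$, so the sequences $(\lceil1/\theta_j\rceil)_j$ do not form a dominating family. Hence there are numbers $s_j\in\ ]0,1]$ such that each pair satisfies $s_j<\theta_j(q,P)$ for some $j$.

Let $g$ be the model of order 2 with $\phi(x)=(x_1,x_2)$, $\ell=0$ and $\Psi(r)=\sum_{j\ge1}(r-j)^+/s_j$. For every $j$,
$$g(e_2-s_je_1)=\sup_{r\ge0}\{r-s_j\Psi(r)\}\le j .$$
By (3), no relevant copy of a member of $\mathcal E$ lies below $g$.

However, $g(0)=+\infty$ and $\operatorname{cl}g(0)=0$. If $\mathcal E$ generated $g$, some copy below $g$ would be positive at the origin. Copies have the segment property, so this copy would be relevant by Lemma 4.5 ii). This is a contradiction. ∎

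## 5. Optimality conditions via general couplings

In view of Theorem 4.1, we now let the elementary functions leave $\mathcal M(\mathbb R^n)$ and only ask them to be convex. As in [8], we adopt the convention $(+\infty)-(+\infty)=+\infty$ in DC problems. Thus, for proper $f$ and $g$, a point $a\in\operatorname{dom}f\cap\operatorname{dom}g$ is a global minimizer of $f-g$ exactly when
$$f-f(a)\ge g-g(a). \tag{4}$$
For any coupling, (4) implies
$$\partial_{\varphi,\lambda}g(a)\subseteq\partial_{\varphi,\lambda}f(a)\qquad\text{for all }\lambda\ge0. \tag{5}$$

**Definition 5.1.** A coupling $\varphi$ is *exact* for a class $\mathcal C$ of proper convex functions if (5) implies (4) for every $g\in\mathcal C$, every proper convex $f$ and every $a\in\operatorname{dom}f\cap\operatorname{dom}g$.

The following argument is standard in generalized conjugation; compare [11].

**Lemma 5.2.** *A coupling $\varphi$ that does not take the value $-\infty$ is exact for every class of proper convex functions that are $\varphi$-convex.*

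*Proof.* Let $q=\varphi(\cdot,w)+\beta\le g$. Then $q(a)$ is finite, and $w\in\partial_{\varphi,\lambda}g(a)$ for $\lambda=g(a)-q(a)$. By (5), $f-f(a)\ge q-q(a)-\lambda=q-g(a)$. Taking the supremum over $q$ gives (4). ∎

**Remark 1.** By Theorem 2.2, $c$ is exact for the proper e-convex functions. This disagrees with [8, Ex. 5.6], which is intended to show that (5) is not sufficient. In that example $g$ is the indicator of $\{x+y<2\}$ and $f(1,1)=0$, so the inclusion $\operatorname{dom}f\subseteq\operatorname{dom}g$ used there fails. Indeed, $((0,0),(1,1),2)$ belongs to $\partial_{c,\lambda}g(0,0)$ but not to $\partial_{c,\lambda}f(0,0)$, so (5) does not hold.

Our second lower bound combines Lemma 4.5 with the fact that the sets $B_{k,\Psi}$ can avoid any thin definable set.

**Lemma 5.3.** *If $T\subseteq\mathbb R^k$ is definable and has empty interior, then $T\cap B_{k,\Psi}=\emptyset$ for some growth function $\Psi$.*

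*Proof.* We construct closed definable sets $T_j\subseteq\mathbb R^{k-j}$ with empty interior, starting from $T_0=\operatorname{cl}T$. Given $T_{j-1}$, let $I$ be the set of those $b'$ whose fibre $\{b_1:(b_1,b')\in T_{j-1}\}$ is infinite. It is definable and has empty interior, by (T2). For $b'\notin I$, let $\zeta(b')$ be the maximum of $0$ and the elements of the fibre. Put $\zeta=0$ on $I$. Let $T_j$ be the closure of the union of $I$ and the set of discontinuities of $\zeta$. It has empty interior, by (T1) and (T2). In particular, $T_k=\emptyset$.

The function $\zeta$ is bounded on each compact set disjoint from $T_j$. So the complements $G_j$ of the sets $T_j$ satisfy the assumptions of Lemma 4.3. ∎

**Theorem 5.4.** *Let $1\le k\le n$, and let $\varphi$ be a tame convex coupling on $\mathbb R^n$ with $\dim W<n+d_k$. Then there is a model $g$ of order $k$, with $0\in\operatorname{int}\operatorname{dom}g$, such that $f=\operatorname{cl}g$ satisfies*
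$$\partial_{\varphi,\lambda}g(0)=\partial_{\varphi,\lambda}f(0)\quad\text{for all }\lambda\ge0,\qquad\text{although}\quad\inf(f-g)=-\infty .$$

*Proof.* Let $F$ be the set of $k$-flags with $\phi_1(0)<0$. It has dimension $d_k$. Let $W'$ consist of those $w\in W$ such that $\varphi(0,w)$ is finite and
$$\{\phi\prec0\}\subseteq\operatorname{dom}\varphi(\cdot,w)\subseteq\{\phi\preceq0\} \tag{6}$$
for some $\phi\in F$.

This flag is unique. The closure of the domain is $\{\phi_1\le0\}$, which determines $\phi_1$. The closure of its trace on $\{\phi_1=0\}$ determines $\phi_2$, because $u_2$ is a unit vector orthogonal to $u_1$, and so on. Denote the flag by $\phi^w$.

For $w\in W'$, the convex function $\varphi(\cdot,w)$ is finite at the origin, which is interior to its domain. It is therefore proper and subdifferentiable there. Let $s(w)$ be its subgradient of least norm at the origin. The map $w\mapsto(\phi^w,s(w))$ is definable, so its image $Z\subseteq F\times\mathbb R^n$ has dimension less than $d_k+n$.

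By (T2), there is $\phi\in F$, with vectors $u_1,\dots,u_k$, over which the fibre of $Z$ has dimension less than $n$. Applying (T2) again, we find $y$ orthogonal to $u_1,\dots,u_k$ such that
$$T=\Big\{b\in\mathbb R^k:\ \Big(\phi,\ y+\sum_ib_iu_i\Big)\in Z\Big\}$$
has empty interior. By Lemma 5.3, choose $B=B_{k,\Psi}$ disjoint from $T$. Define
$$f=\sigma_B\circ\phi+\langle\cdot,y\rangle,\qquad g=f+\delta_{\{\phi\prec0\}} .$$
Then $g$ is a model of order $k$, $f=\operatorname{cl}g$, and $f-g=-\infty$ on $\{\phi=0\}$. Since $B$ is closed and convex,
$$\operatorname{dom}f^*=\Big\{y+\sum_ib_iu_i:\ b\in B\Big\}. \tag{7}$$

From $f\le g$ and $f(0)=g(0)$ we get $\partial_{\varphi,\lambda}f(0)\subseteq\partial_{\varphi,\lambda}g(0)$. Suppose that some $w$ belongs to the second set and not to the first. The convex function
$$q=\varphi(\cdot,w)-\varphi(0,w)+g(0)-\lambda$$
then lies below $g$ but not below $f$. By Lemma 4.5 i), (6) holds. Hence $w\in W'$ and $\phi^w=\phi$.

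The affine function $q(0)+\langle\cdot,s(w)\rangle$ lies below $q$, hence below $g$, and hence below $f=\operatorname{cl}g$. Thus $s(w)\in\operatorname{dom}f^*$. By (7), $s(w)=y+\sum_ib_iu_i$ with $b\in B$. But $(\phi,s(w))\in Z$ means that $b\in T$, a contradiction. ∎

**Remark 2.** The origin minimizes $f-f$ and does not minimize $f-g$, and the two problems have identical $\varphi$-subdifferentials there. So the obstruction is not specific to (5). No condition on these sets alone can be both necessary and sufficient.

We end the section by showing that the bound is attained for $k=1$ and for $k=n$.

**Theorem 5.5.** *Among the tame convex couplings on $\mathbb R^n$, the least value of $\dim W$ for which the coupling is exact is:*

i) *$2n$, for the class of proper e-convex functions;*

ii) *$n(n+3)/2$, for $\mathcal M(\mathbb R^n)$, and also for the class of all proper convex functions.*

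*Both values are attained by semialgebraic couplings.*

*Proof.* Models of order 1 are e-convex, and models of order $n$ belong to $\mathcal M(\mathbb R^n)$. Since $d_1=n$ and $d_n=n(n+1)/2$, the lower bounds follow from Theorem 5.4.

i) Restrict $c$ to the triples with $\|u^*\|^2+\alpha^2=1$. This leaves the proper elementary functions unchanged and gives a dual space of dimension $2n$. Apply Theorem 2.2 and Lemma 5.2.

ii) Let $W$ be the disjoint union of sets $W_0,\dots,W_n$. On $W_0=\mathbb R^n$ we use the inner product as coupling. For $k\ge1$, the elements of $W_k$ are the tuples $w=(\phi,y,v,t)$, where $\phi$ is a $k$-flag, $y\perp u_1,\dots,u_k$, $v\perp u_1$ and $t\in\mathbb R$. Consider the lexicographic affine function (compare [19])
$$L_w(x)=\begin{cases}-\infty&\text{if }\phi(x)\prec0,\\ \langle x,y\rangle&\text{if }\phi(x)=0,\\ +\infty&\text{if }\phi(x)\succ0,\end{cases}$$
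whose epigraph is convex, and put
$$\varphi(x,w)=\max\{L_w(x),\ \langle x,v\rangle+t\phi_1(x)-t\}.$$
This coupling is semialgebraic and convex, and it never takes the value $-\infty$. Moreover,
$$\dim W_k=d_k+(n-k)+n\le d_n+n=\frac{n(n+3)}2 .$$
By Lemma 5.2, it remains to check that every proper convex function $g$ is $\varphi$-convex.

Fix $p\in\mathbb R^n$ and a real number $r<g(p)$. Apply Lemma 2.3 to $\operatorname{dom}g$ and $p$, obtaining a $k$-flag $\phi$. On $\{\phi=0\}$ the function $g$ has an affine minorant $\langle\cdot,y\rangle+\beta$, with $y\perp u_1,\dots,u_k$, whose value at $p$ is at least $r$. For $k=n$ this is the constant $r$. For $k<n$ it is given by a subgradient of the restriction of $g$ at $p$. If $k=0$, this minorant is already elementary.

Let $k\ge1$. Like every proper convex function on $\mathbb R^n$, $g$ has an affine minorant. Write it as $\langle\cdot,v\rangle+t_0\phi_1+\beta_0$, with $v\perp u_1$. Take $t\ge\max\{t_0,\beta-\beta_0\}$ and $w=(\phi,y,v,t)$. Since $\phi_1\le0$ on $\operatorname{dom}g$, we have
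$$\langle\cdot,v\rangle+t\phi_1-t+\beta\le g.$$
Since $\operatorname{dom}g\subseteq\{\phi\preceq0\}$, we also have $L_w+\beta\le g$. Therefore $\varphi(\cdot,w)+\beta$ is a minorant of $g$, and its value at $p$ is at least $r$. ∎

**Remark 3.** Both restrictions on the coupling are needed. Without tameness, a bijection from $\mathbb R$ onto $W$ reduces the dual space to a line. Without convexity, one can take $\varphi(x,(p,t))$ equal to $0$ for $x=p$ and to $-t(1+\|x\|)$ otherwise. Then (5) merely checks (4) point by point.

## 6. Conclusions and future research

We have shown that the estimate (2) of [8] is an equality for every proper e-convex function. Among proper convex functions, the segment property describes exactly when it is an equality at all points of the domain, in all directions and for all $\varepsilon>0$.

On $\mathbb R^n$, $n\ge2$, this wider range has no tame conjugation scheme of its own, and generating it from within takes $\mathfrak d$ functions up to copies. For global optimality via tame convex couplings, the normalized $c$-conjugation has the least possible number of dual variables for e-convex functions. Extending the criterion to the whole range of the max formula raises that number from $2n$ to $n(n+3)/2$.

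Two questions remain open. The examples in Theorem 5.4 have unbounded domains, and we have not determined the optimal dimensions for functions with bounded domain. Also, Theorem 4.4 relies on finite flags. It would be of interest to find its counterpart in separable Banach spaces, where Theorem 3.3 still holds but a proper face of a convex set need not lie in a proper exposed face.
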